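# On Stability of Local Parent Sets over Convex Context Sets: Sharp Dimension-Free Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-set specific independence describes which parents of a variable matter in a given region of their outcome space. Hwang et al. (2023) showed that on a convex context set it has the intersection property, so the local parent set is unique. Data can only certify such independence approximately, and we determine how much of the result survives. Let the parents be independent and log-concave, and let the context set be convex with probability $p$. If each of two sets of parents reproduces the conditional law of the target up to average total variation $\varepsilon$, their intersection does so up to $O((\varepsilon/p)^{2/3})$. In squared Hellinger distance the rate is $O(\sqrt\varepsilon/p)$. The same rate holds for conditional mutual information when likelihood ratios have bounded second moment. The constants depend neither on the number of parents nor on the shape of the context set. A wedge in the three-dimensional cube attains all three rates for every $p\le 2/3$. In the same range, distinguishing two given systems with different local parent sets of Hellinger strength $\delta$ takes $\Theta(p^{-2}\delta^{-2})$ samples from the context set in the worst case, whereas $O(1/\delta)$ suffice on a rectangle.

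## 1. Introduction

A causal mechanism often uses only some of its inputs in a given situation. Context-specific independence (Boutilier et al., 1996) expresses this for discrete variables. Hwang et al. (2023) extended it to continuous variables as context-set specific independence (CSSI). They showed that if two sets of parents each suffice on a convex context set, then so does their intersection. The local parent set is therefore unique, and they suggest finding it by independence tests on convex subsets of the data.

A test or a fitted likelihood, however, only shows that a set of parents *nearly* suffices. The intersection axiom is fragile under such errors: it has no linear approximate version, even for strictly positive distributions (Kenig, 2025). This leaves open whether convexity gives a guarantee that can be used with data.

To see what can go wrong, take $X_1,X_2,X_3$ uniform on $[0,1]$ and the convex context set $|X_1-X_2|<X_3$. Suppose $Y$ responds to $X_1$ only when $X_3<t$. This event has probability of order $t^2$, and on it $X_2$ is within $t$ of $X_1$. Replacing $X_1$ by $X_2$ thus costs about $t^3$ in total variation, while dropping both costs about $t^2$. Errors are amplified from $\varepsilon$ to $\varepsilon^{2/3}$. We prove that, with independent log-concave parents, no convex context set in any dimension behaves worse.

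The paper makes three contributions. (i) We construct systems that limit the stability of the intersection property on convex context sets, and show that the weaker connectivity condition of Hwang et al. gives no uniform stability. (ii) We prove matching dimension-free bounds for log-concave parents. They extend to dependent parents, and to $r$ sets of parents with a loss polynomial in $r$. (iii) For independent log-concave parents, we obtain up to constants the margin that makes an approximate local parent set unique, and the worst-case cost in samples of distinguishing two systems.

## 2. Preliminaries

The letters $C,c$ denote positive absolute constants that may change between occurrences.

### 2.1 Local Independence over Continuous Variables

Let $Y$ be a real variable with parents $\mathbf X=(X_1,\dots,X_d)$. The *mechanism* is the Markov kernel $P_{\mathbf x}$ giving the law of $Y$ when $\mathbf X=\mathbf x$. A *context set* is an event $\mathcal E$ with $p=\mathbb P(\mathbf X\in\mathcal E)>0$. The CSSI $Y\perp\mathbf X_{A^c}\mid\mathbf X_A,\mathcal E$ says that $P_{\mathbf x}$ depends only on $\mathbf x_A$ in $\mathcal E$. We read it up to null sets. A minimal such $A$ is a *local parent set*.

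We compare laws by total variation $D_{\rm TV}$, squared Hellinger distance $D_{\rm H}(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and relative entropy $D_{\rm KL}\ge D_{\rm H}$.

### 2.2 Log-Concave Distributions

Uniform and Gaussian parents are log-concave, and remain so after conditioning on a convex set. We always take the version of a log-concave density that vanishes off the interior of its support. It is continuous where positive. Its marginals and slices are defined pointwise and are densities of the same kind. A vector is *isotropic* if it is centered with identity covariance. We use four standard facts.

- **(F1)** An isotropic log-concave density $f$ on $\mathbb R^N$ satisfies $f(x)\ge e^{-C_0N}\sup f$ for $|x|\le1/9$, with $C_0\ge1$ absolute. If $N\le3$, also $c\le f(0)\le C$ (Lovász and Vempala, 2007, Thm. 5.14).
- **(F2)** Hence, for $N\le 3$, $\;c\,\mathbf 1\{|x|\le1/9\}\le f(x)\le Ce^{-c|x|}$. Indeed, the convex set $\{f\ge c/e\}$ contains a fixed ball and has bounded volume, so it has bounded radius. Log-concavity along rays then gives the decay.
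- **(F3)** If $X$ is log-concave and $G$ is Lipschitz, then $\mathbb E|G(X)-\operatorname{med}G(X)|\le C(\mathbb E|X|^2)^{1/2}\,\mathbb E|\nabla G(X)|$ (Kannan et al., 1995; Bobkov, 1999).
- **(F4)** A weak limit of log-concave laws has a log-concave density on the affine hull of its support (Borell, 1974).

## 3. Limits of Approximate Local Independence

We first measure how far a CSSI is from holding.

**Definition 1 (Defect).** For $*\in\{\rm TV,H,KL\}$, let
$$\Delta_*(A)=\inf_Q\ \mathbb E\big[D_*(P_{\mathbf X},Q_{\mathbf X_A})\mid\mathbf X\in\mathcal E\big],$$
where $Q$ ranges over Markov kernels.

The defect does not increase as $A$ grows, and it vanishes exactly when the CSSI holds. Moreover, $\Delta_{\rm KL}(A)=I(Y;\mathbf X_{A^c}\mid\mathbf X_A,\mathbf X\in\mathcal E)$. This is the log-likelihood lost by masking $\mathbf X_{A^c}$ in $\mathcal E$.

**Definition 2 (Approximate Local Parent Set).** For a chosen defect, $A$ is an *$(\varepsilon,\delta)$-local parent set* if $\Delta(A)\le\varepsilon$ and $\Delta(A')>\delta$ for every $A'\subsetneq A$. We call $\delta$ its *strength*.

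**Example 1 (Wedge).** Let $\mathbf X$ be uniform on $[0,1]^3$. Given $p\in(0,2/3]$, let $a\in(0,1]$ solve $a-a^2/3=p$, so that $p\le a\le 3p/2$. The convex set
$$\mathcal E=\{\mathbf x\in[0,1]^3:|x_1-x_2|<ax_3\}$$
has probability $p$. Fix a smooth $\beta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. For $t\in(0,1/2]$ and $k\in\{1,2\}$, *system $k$* is given on $\mathcal E$ by
$$Y=X_k\,\beta(X_3/t)+\text{standard Gaussian noise}.$$
The mechanism outside $\mathcal E$ is arbitrary.

**Theorem 3 (Limit of the Intersection Property).** *In system 1, all three defects of $\{1,3\}$ vanish, and*
$$\Delta_{\rm TV}(\{2,3\})\le2pt^3,\qquad \Delta_{\rm H}(\{2,3\})\le\Delta_{\rm KL}(\{2,3\})\le2p^2t^4 .$$
*All three defects of every subset of $\{3\}$ or of $\{1,2\}$ exceed $ct^2$.*

*Proof.* Use the mechanism of system 2 as the kernel for $\{2,3\}$. On $\mathcal E$ the two means differ by at most $at\,\mathbf 1\{x_3<t\}$, and $\mathbb P(X_3<t\mid\mathcal E)\le at^2/p\le 3t^2/2$. Unit Gaussians whose means differ by $h$ have $D_{\rm TV}\le|h|/2$ and $D_{\rm KL}=h^2/2$. The upper bounds follow.

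For the lower bound, consider
$$S=\{5/8<x_1<7/8,\ \ |x_2-x_1|<at/4,\ \ t/4<x_3<t/2\}\subset\mathcal E .$$
Its conditional probability is $at^2/(32p)\ge t^2/32$. Translation by $(-\frac12,-\frac12,0)$ fixes $x_3$, and translation by $(0,0,\frac12)$ fixes $(x_1,x_2)$. Each maps $S$ to a subset of $\mathcal E$ disjoint from $S$ and changes the mean of $Y$ by at least $1/2$.

A kernel for $\{3\}$, respectively $\{1,2\}$, takes the same value at a point and at its translate. By the triangle inequality for $D_{\rm TV}$ and $\sqrt{D_{\rm H}}$, its errors at the two points sum to at least $c$. Integrate over $S$, and use $D_{\rm KL}\ge D_{\rm H}$. ∎

Hwang et al. (2023, App. B) also obtain uniqueness on *absolutely coordinate-wise connected* sets. In the plane, these include all open connected sets whose axis-parallel sections are intervals. On this class no rate is possible, as a thin bridge added to a counterexample like that of Peters (2015) shows.

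**Example 2.** Let $\mathbf X$ be uniform on $[0,1]^2$ and $\mathcal E=(0,\frac12+t)^2\cup(\frac12,1)^2$ with $0<t<1/4$, so that $p>1/2$. Let $Y=\mathbf 1\{X_1>\frac12\}$ plus standard Gaussian noise. The indicators of $X_1>\frac12$ and $X_2>\frac12$ disagree on a part of $\mathcal E$ of area $t$. Thus $\Delta_*(\{1\})=0$ and $\Delta_*(\{2\})\le Ct$, while $\Delta_*(\emptyset)\ge c$.

## 4. Recovering Local Parent Sets on Convex Context Sets

We now show that the wedge is extremal up to constants. The longer proofs are in Appendix A.

### 4.1 A Stable Intersection Property

Given $A_1,\dots,A_r\subseteq\{1,\dots,d\}$, put $A=\bigcap_iA_i$. Partition $A^c$ into the blocks $B_1=A_1^c$ and $B_i=(A_1\cap\dots\cap A_{i-1})\setminus A_i$ for $i\ge2$. Under the law of $\mathbf X$ given $\mathcal E$, the *conditional total correlation* of these blocks is
$$J=\mathbb E\,D_{\rm KL}\Big(P_{\mathbf X_{A^c}\mid\mathbf X_A}\,\Big\|\,\bigotimes_iP_{\mathbf X_{B_i}\mid\mathbf X_A}\Big).$$
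For $r=2$ it is a conditional mutual information.

If the parents are independent before conditioning on $\mathcal E$, then
$$e^J\le1/p.\tag{1}$$
Indeed, the conditioned law has relative entropy $\log(1/p)$ with respect to the original product law. The chain rule bounds this below by $J$.

Only our bound for $\Delta_{\rm KL}$ needs an assumption on the mechanism:

**(M)** There are a law $Q_0$ and $\Lambda\ge1$ with $\int(dP_{\mathbf x}/dQ_0)^2\,dQ_0\le e^\Lambda$ for all $\mathbf x\in\mathcal E$.

This holds if $Y$ takes at most $e^\Lambda$ values. It also holds if $Y$ is a function bounded by $\sqrt\Lambda$ plus standard Gaussian noise, so Example 1 has $\Lambda=1$.

**Theorem 4 (Stable Intersection Property).** *Suppose $\mathbf X$ given $\mathcal E$ has a log-concave density and $J<\infty$. Put $K=r^4e^J$. For every mechanism,*
$$\Delta_{\rm TV}(A)\le C\Big(K\sum_i\Delta_{\rm TV}(A_i)\Big)^{2/3},\qquad \Delta_{\rm H}(A)\le CK\Big(\sum_i\Delta_{\rm H}(A_i)\Big)^{1/2}.$$
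*Under (M), also*
$$\Delta_{\rm KL}(A)\le C\Lambda K\Big(\sum_i\Delta_{\rm KL}(A_i)\Big)^{1/2}.$$
*If the parents are independent with log-concave densities and $\mathcal E$ is convex, these bounds hold with $K=r^4/p$.*

For $r=2$, Theorem 3 matches the dependence on both the defects and $p$. The exponents do not deteriorate with $r$, as they would if we iterated the two-set bound. In particular, when each $A_i$ omits one parent, the theorem bounds the cost of discarding together $r$ parents that were found negligible one at a time.

### 4.2 Uniqueness and Sample Size

In this subsection the parents are independent with log-concave densities, and $\mathcal E$ is convex.

**Corollary 5 (Uniqueness of Approximate Local Parent Set).** *There is at most one $(\varepsilon,\delta)$-local parent set in each of the following cases:*

- *for $\Delta_{\rm TV}$, if $\delta\ge C(\varepsilon/p)^{2/3}$;*
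- *for $\Delta_{\rm H}$, if $\delta\ge C\sqrt\varepsilon/p$;*
- *for $\Delta_{\rm KL}$ under (M), if $\delta\ge C\Lambda\sqrt\varepsilon/p$.*

*Conversely, let $p\le2/3$, and let $0<\varepsilon\le p/4$ in the first case and $0<\varepsilon\le p^2/8$ in the others. Then some system with $\Lambda=1$ has two such sets when $\delta$ equals the stated threshold with $c$ in place of $C$.*

*Proof.* The intersection of two distinct such sets is a proper subset of one of them. Its defect therefore exceeds $\delta$, contradicting Theorem 4. For the converse, apply Theorem 3 with $\varepsilon=2pt^3$ or $\varepsilon=2p^2t^4$. ∎

**Corollary 6 (Sample Size).** *Consider two given systems with the same parent distribution and different $(0,\delta)$-local parent sets on $\mathcal E$, for the defect $\Delta_{\rm H}$. Then $\lceil Cp^{-2}\delta^{-2}\rceil$ independent samples of $(\mathbf X,Y)$ given $\mathcal E$ suffice to distinguish them with error probability at most $1/3$. For every $p\le2/3$ and $\delta\le c$, some such pair requires $cp^{-2}\delta^{-2}$ samples.*

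*Proof.* Call the two sets $A_1,A_2$, ordered so that $A_1\cap A_2\subsetneq A_1$. Let $\eta$ be the squared Hellinger distance between the two laws of $(\mathbf X,Y)$ given $\mathcal E$. In the first system $\Delta_{\rm H}(A_1)=0$. Using the second mechanism as a kernel gives $\Delta_{\rm H}(A_2)\le\eta$. Theorem 4 then yields $\delta\le C\sqrt\eta/p$. The likelihood ratio test on $n$ samples has total error at most $(1-\eta/2)^n$, which proves the first claim.

The two systems of Example 1 have strength $ct^2$, and the relative entropy between them is at most $2p^2t^4$ per sample. Pinsker's inequality gives the second claim. ∎

On a rectangle the parents remain independent. Resampling $\mathbf X_{A_1^c}$ and then $\mathbf X_{A_2^c}$, the triangle inequality gives $\Delta_{\rm H}(A_1\cap A_2)\le8\Delta_{\rm H}(A_1)+8\Delta_{\rm H}(A_2)$. So $O(1/\delta)$ samples suffice there. Rectangles and general convex sets thus share the uniqueness theorem but differ quadratically in statistical cost.

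### 4.3 An Inequality on Each Slice

The exponents come from the parents that all the sets share. Suppose there is one such parent $W$, and let
$$m(w)=\min\{\mathbb P(W\le w),\ \mathbb P(W\ge w)\}.$$
In the wedge, the slice $W=w$ has relative width of order $p\sqrt{m(w)}$ near the tip. The next result shows that no slice behaves much worse, whatever the dimensions of the blocks. We write $\mathbb E_w$ for expectation given $W=w$.

**Proposition 7 (Slice Inequality).** *Let $(U_1,\dots,U_r,W)$ have a log-concave density, with $W$ scalar and the blocks $U_i$ of any dimensions. Let $J<\infty$ be their total correlation given $W$, and let $m(w)>0$. Let $g,g_1,\dots,g_r$ be Borel functions of $u=(u_1,\dots,u_r)$ with values in $[0,1]$, where $g_i$ does not depend on $u_i$. Then for all $b\ge1$,*
$$\mathbb E_w|g-\mathbb E_wg|\le\theta_w\,b^2\sum_i\mathbb E_w|g-g_i|+4e^{-b},\qquad \theta_w=\frac{Cr^3e^J}{\sqrt{m(w)}}\ge1 .$$

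## 5. Related Work

**Exact intersection property.** Dawid (1980) gave measure-theoretic conditions for the intersection property. Peters (2015) characterized it for continuous densities through the connectivity of the support. Hwang et al. (2023) adapted Peters's argument to context sets. These results concern zero defect and give no rate.

**Approximate implication.** Kenig and Suciu (2022) asked when an implication between independences relaxes to a linear information inequality. The closest result to ours is that of Kenig (2025): the intersection axiom has no such relaxation, even under strict positivity. Theorem 3 shows that linear relaxation fails already for one fixed convex set with uniform parents. Theorem 4 gives the optimal replacement, and to our knowledge it is the first dimension-free rate for convex context sets.

**Coordinate-wise isoperimetry.** Inequalities related to Proposition 7 arise in the analysis of Gibbs samplers. Laddha and Vempala (2020), Fernandez (2026), and Kook and Vempala (2026) treat convex bodies, with constants that depend on the dimension and the geometry of the body. Ascolani et al. (2024) obtain linear inequalities for smooth, strongly log-concave densities, an assumption that conditioning on a convex set destroys.

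Our Lemma 11 is a dimension-dependent tool of the same family. It combines shrinking toward an inner ball, as in Laddha and Vempala, with averaging in the manner of Bogovskii (1979). Lemma 8 is a form of the localization method (Gromov and Milman, 1987; Lovász and Simonovits, 1993; Fradelizi and Guédon, 2006). The new ingredients are the sharp bound on slices in Lemma 9, and a localization that preserves a given slice and its quantile without increasing the total correlation.

## 6. Conclusion

For independent log-concave parents, uniqueness of the local parent set on a convex context set is stable in every dimension. The exponent is $2/3$ in total variation and $1/2$ in squared Hellinger distance, and a three-variable example shows that neither can be improved. We have not optimized the factor $r^4$, and we do not know whether (M) can be removed from the bound for mutual information. Our results concern a given context set and do not address how to find one.

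## Appendix A. Omitted Proofs

### A.1 Reducing the Dimension of a Block

**Lemma 8.** *Let $(V,Z)\in\mathbb R^n\times\mathbb R^{n'}$ have a log-concave density $F$. Let $\gamma:\mathbb R^n\to\mathbb R^k$ and $\gamma_0:\mathbb R^n\to\mathbb R$ be Borel and integrable for the law of $V$. Then there are an affine subspace $H\subseteq\mathbb R^n$ of dimension at most $k$ and a log-concave density on $H\times\mathbb R^{n'}$, of the pointwise form $F'(v,z)=\psi(v)F(v,z)$, such that*
$$\mathbb E'\gamma(V)=\mathbb E\gamma(V),\qquad \mathbb E'\gamma_0(V)\le\mathbb E\gamma_0(V).$$

*Proof.* We may assume $n>k$ and $\mathbb E\gamma(V)=0$. Enumerate all pairs $(\pi,y)$, where $\pi$ is a projection onto $k+1$ coordinates and $y\in\mathbb Q^{k+1}$. Starting from $\mathbb R^n$, we refine a partition into convex cells on each of which $\gamma(V)$ has integral zero.

At step $(\pi,y)$, consider for each cell $D$ the map
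$$\xi\mapsto\mathbb E\big[\gamma(V);\ V\in D,\ \langle\xi,\pi V-y\rangle>0\big]$$
from the sphere $S^k$ to $\mathbb R^k$. It is continuous and odd because hyperplanes are null. By the Borsuk–Ulam theorem it has a zero. Cut $D$ along the corresponding hyperplane and discard null cells.

Let $\mathcal F\subseteq\sigma(V)$ be generated by all the cells, and let $P_\omega$ be a regular conditional law of $(V,Z)$ given $\mathcal F$. By martingale convergence, almost surely $P_\omega$ is the weak limit of the laws conditioned on the successive cells containing $V(\omega)$, and $\int\gamma\,dP_\omega=0$. Since $\mathcal F\subseteq\sigma(V)$, also almost surely
$$P_\omega(dv,dz)=\mu_\omega(dv)\,\frac{F(v,z)}{F_V(v)}\,dz,$$
with $\mu_\omega$ concentrated on $\{F_V>0\}$. Fix such an $\omega$ with $\int\gamma_0\,dP_\omega\le\mathbb E\gamma_0(V)$. By (F4), $P_\omega$ and $\mu_\omega$ are log-concave.

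The support of $\mu_\omega$ is convex and lies in the closure of each of these cells. If its dimension exceeded $k$, some coordinate projection $\pi$ of it would have a rational interior point $y$. The cut at step $(\pi,y)$ excludes this.

Let $H$ be the affine hull of this support and $\varphi$ the density of $\mu_\omega$ on $H$. Put $\psi=\varphi/F_V$ where $F_V>0$, and $\psi=0$ elsewhere. Then $\psi F$ is a density of $P_\omega$. It is positive on a relatively open convex set, continuous there, and zero elsewhere. Hence it is the version specified in Section 2.2. ∎

### A.2 The Shape of a Slice

The *condition number* of a covariance matrix is the ratio of its largest eigenvalue to its smallest.

**Lemma 9.** *If $(S,W)\in\mathbb R^N\times\mathbb R$ is isotropic and log-concave and $m(w)>0$, then $\operatorname{Cov}(S\mid W=w)$ has condition number at most $C/m(w)$.*

*Proof.* The case $N=1$ is trivial. Projecting $S$ onto two extreme eigenvectors, we may assume $N=2$, with conditional mean $\mu$ and conditional covariance $\operatorname{diag}(\sigma_1^2,\sigma_2^2)$, where $\sigma_1\le\sigma_2$. By reflection assume $w\ge0$. Let $f$ be the joint density, $M$ the density of $W$, and $G=M(w)/(\sigma_1\sigma_2)$.

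Applying (F2) to the standardized slice gives
$$f(s,w)\le CG\exp\Big(-c\frac{|s_1-\mu_1|}{\sigma_1}-c\frac{|s_2-\mu_2|}{\sigma_2}\Big),\tag{2}$$
and $f\ge cG$ at both points $(\mu_1,\mu_2\pm\sigma_2/9,w)$. One of these points has norm at least $\max\{\sigma_2/9,w\}$. So (F2), now applied to $f$, gives
$$G\le Ce^{-c(\sigma_2+w)}.\tag{3}$$

Put $\alpha=1/18$ and $\ell=w+\alpha$. By (F2), $f(\pm\alpha,0,-\alpha)\ge c$ and $f\le C$. For $v\in(w,w+\ell]$ let $\tau=(v-w)/(v+\alpha)$. Then
$$(1-\tau)v-\tau\alpha=w,\qquad \frac{v-w}{2\ell}\le\tau\le\frac12 .$$
For every $s$ and either sign, log-concavity gives
$$f\big((1-\tau)s\pm\tau\alpha e_1,\,w\big)\ge f(s,v)^{1-\tau}c^\tau\ge c'f(s,v).$$
Choose the sign of $(1-\tau)s_1-\mu_1$, so that the shift adds $\tau\alpha$ to the first absolute value in (2). Integrating over $s$ yields
$$M(v)\le CG\sigma_1\sigma_2\exp\Big(-c\,\frac{v-w}{\ell\sigma_1}\Big).$$
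Therefore $\mathbb P(w<W\le w+\ell)\le CG\sigma_1^2\sigma_2\ell$.

The hazard rate of a log-concave variable is nondecreasing, so that of $W$ is at least $M(0)\ge c$ on $[0,\infty)$. Since $\ell\ge\alpha$, we get $\mathbb P(w<W\le w+\ell)\ge c\,m(w)$. Together with (3),
$$m(w)\le C\Big(\frac{\sigma_1}{\sigma_2}\Big)^2\sigma_2^3\,(w+\alpha)\,e^{-c(\sigma_2+w)}\le C\Big(\frac{\sigma_1}{\sigma_2}\Big)^2.\qquad∎$$

**Lemma 10.** *In the setting of Proposition 7, after an invertible affine change of each block on the slice $W=w$, the covariance of $U=(U_1,\dots,U_r)$ on that slice has condition number at most $Cr^2e^{2J}/m(w)$.*

*Proof.* Standardize $W$. Subtract an affine function of $W$ from each $U_i$ and transform it linearly, so that each $(U_i,W)$ is isotropic. This preserves $J$ and acts on the slice block by block.

Let $\Sigma=\operatorname{Cov}U$ and let $\xi=(\xi_1,\dots,\xi_r)$ be a unit vector. Then $\xi^\top\Sigma\xi\le(\sum_i|\xi_i|)^2\le r$. For a lower bound, choose $i$ with $|\xi_i|^2\ge1/r$ and put $T=\langle\xi_i,U_i\rangle/|\xi_i|$. Write $h$ for differential entropy. The isotropic pair $(T,W)$ has density at most $C$ by (F2), so $h(T\mid W)=h(T,W)-h(W)\ge-C$.

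The variable $\langle\xi,U\rangle/|\xi_i|$ differs from $T$ by a function of the other blocks $U_{-i}$. Hence
$$h(T\mid U_{-i},W)\le\tfrac12\log(2\pi e\,r\,\xi^\top\Sigma\xi).$$
Since $J\ge I(U_i;U_{-i}\mid W)\ge I(T;U_{-i}\mid W)$, we obtain $\xi^\top\Sigma\xi\ge ce^{-2J}/r$. So $\Sigma$ has condition number at most $Cr^2e^{2J}$. Now apply Lemma 9 to $(\Sigma^{-1/2}U,W)$. ∎

### A.3 An Averaging Inequality

**Lemma 11.** *Let $X\in\mathbb R^N$ have a log-concave density $f$ whose covariance has condition number at most $\kappa$. Let $g,g_1,\dots,g_N:\mathbb R^N\to[0,1]$ be Borel, where $g_j$ does not depend on $x_j$. Put $\varepsilon=\sum_j\mathbb E|g(X)-g_j(X)|$. For every $b\ge1$,*
$$\inf_{\lambda\in[0,1]}\mathbb E|g(X)-\lambda|\le CN^2\sqrt\kappa\,b^2\varepsilon+2e^{-b}.$$

*Proof.* Center and rescale so that $I\preceq\operatorname{Cov}X\preceq\kappa I$. Mollifying and using dominated convergence, we may assume that all functions are smooth with bounded derivatives. Put $h_j=g-g_j$ and $\varepsilon_j=\mathbb E|h_j(X)|$. Let $\rho=1/(9\sqrt N)$, $t_1=1/(2C_0N+2N)$ and $t_0=t_1e^{-b}$.

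For $z\in[-\rho,\rho]^N$, (F1) gives $f(z)\ge e^{-C_0N}\sup f$. Hence $f((1-t)x+tz)\ge e^{-C_0Nt}f(x)$ by log-concavity. The Jacobian factor $(1-t)^{-N}$ is at most $e^{2Nt}$ for $t\le1/2$. So for $t\le t_1$,
$$\text{the density of }(1-t)X+tz\text{ is at most }e^{t/t_1}f\le(1+2t/t_1)f\le3f.\tag{4}$$
Let $Z$ be uniform on $[-\rho,\rho]^N$ and independent of $X$. Define $X_t=(1-t)X+tZ$ and $G_t(x)=\mathbb E\,g((1-t)x+tZ)$. We make four comparisons.

*First*, by (4), the total variation between $X$ and $X_{t_0/2}$ is at most $e^{-b}$.

*Second*, replace the coordinates of $Z$ by independent copies one at a time. At step $j$ the change in $g$ equals the change in $h_j$. By (4),
$$\mathbb E|g(X_{t_0/2})-G_{t_0/2}(X)|\le6\varepsilon.$$

*Third*, let $h_j^\pm(x)$ be the mean of $h_j((1-t)x+tZ)$ with $Z_j$ fixed at $\pm\rho$, and let $h_j^0(x)$ be its unconstrained mean. By (4), $\mathbb E|h_j^\pm(X)|$ and $\mathbb E|h_j^0(X)|$ are at most $3\varepsilon_j$. Since $\partial_jg=\partial_jh_j$, integration by parts in $z_j$ gives
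$$\partial_jG_t=\frac{1-t}{2\rho t}\,(h_j^+-h_j^-),\qquad \partial_tG_t=\frac1t\sum_j\Big(\frac{(\rho-x_j)h_j^++(\rho+x_j)h_j^-}{2\rho}-h_j^0\Big).$$
By (F2) and a union bound, $R=C\sqrt\kappa\,(b+\log N)\ge\rho$ satisfies $\mathbb P(|X|_\infty>R)\le e^{-b}$. Moreover,
$$\mathbb E\big[|\partial_tG_t(X)|;\ |X|_\infty\le R\big]\le\frac{9R\varepsilon}{\rho t}.$$
Integrating over $t$,
$$\mathbb E|G_{t_0/2}(X)-G_{t_1}(X)|\le e^{-b}+9R(b+1)\varepsilon/\rho\le e^{-b}+CN\sqrt\kappa\,b^2\varepsilon .$$

*Fourth*, let $\lambda$ be a median of $G_{t_1}(X)$. By (F3) and the formula for $\partial_jG_t$,
$$\mathbb E|G_{t_1}(X)-\lambda|\le C\sqrt{N\kappa}\cdot\frac{3\varepsilon}{\rho t_1}\le CN^2\sqrt\kappa\,\varepsilon .$$
Adding the four estimates proves the lemma. ∎

### A.4 Proof of Proposition 7

Let $F$ be the joint density and $\bar g=\mathbb E_wg$. For bounded Borel $\phi$, define
$$\gamma_\phi(u_1)=\frac1{F_{U_1}(u_1)}\int\phi(u)F(u,w)\,du_{-1}$$
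where $F_{U_1}>0$, and $\gamma_\phi=0$ elsewhere. For any density $F'=\psi(u_1)F$ as in Lemma 8, and for $F$ itself,
$$\mathbb E'\gamma_\phi(U_1)=\int\phi(u)F'(u,w)\,du .$$

Apply Lemma 8 to $V=U_1$ with $k=5$. Four components of $\gamma$ are $\gamma_\phi$ for $\phi=1$, $g$, $|g-\bar g|$ and $\sum_i|g-g_i|$. The fifth is $\mathbb P(W\le w\mid U_1=u_1)$. Take
$$\gamma_0(u_1)=\mathbb E\Big[D_{\rm KL}\Big(P_{U_{-1}\mid U_1,W}\,\Big\|\,\bigotimes_{i\ge2}P_{U_i\mid W}\Big)\,\Big|\,U_1=u_1\Big],$$
whose mean is $J$.

Under the new law, $U_1$ has dimension at most five. The five constraints preserve $m(w)$, $\bar g$, $\mathbb E_w|g-\bar g|$ and $\sum_i\mathbb E_w|g-g_i|$. The conditional law of $(U_{-1},W)$ given $U_1$ is unchanged. Hence the new conditional total correlation $J'$ satisfies
$$J\ge\mathbb E'\gamma_0(U_1)=J'+\sum_{i\ge2}\mathbb E'D_{\rm KL}\big(P'_{U_i\mid W}\,\|\,P_{U_i\mid W}\big)\ge J'.$$

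Repeat this for $U_2,\dots,U_r$. It then suffices to treat blocks of dimension at most five, so that the total dimension is $N\le5r$. The case $N=0$ is trivial. Otherwise, change coordinates as in Lemma 10 and apply Lemma 11 on the slice, using $g_i$ for every coordinate of block $i$. Here $N^2\sqrt\kappa\le Cr^3e^J/\sqrt{m(w)}$. The inequality $\mathbb E_w|g-\bar g|\le2\inf_\lambda\mathbb E_w|g-\lambda|$ completes the proof. ∎

### A.5 Proof of Theorem 4

The last assertion follows from the others and (1). Work conditionally on $\mathcal E$, with $U_i=\mathbf X_{B_i}$ and $W=\mathbf X_A$. Fix one of the divergences $D_*$. Put $q=1$ for TV and $q=2$ otherwise, and put $\Lambda=1$ except for KL. For KL, set $P_{\mathbf x}=Q_0$ off $\mathcal E$, so that (M) holds everywhere.

Take kernels $Q^i$ that depend only on $\mathbf x_{A_i}$ and have finite mean error. Since $B_i\cap A_i=\emptyset$, the kernel $Q^i$ does not depend on $u_i$. Define
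$$\bar P_w=\mathbb E_wP_{\mathbf X},\qquad \delta_*(w)=\mathbb E_wD_*(P_{\mathbf X},\bar P_w),\qquad \varepsilon_*(w)=\sum_i\mathbb E_wD_*(P_{\mathbf X},Q^i_{\mathbf X}).$$
Then $\Delta_*(A)\le\mathbb E\delta_*(W)$. Also $\delta_*(w)\le2\Lambda$, because $\delta_{\rm KL}(w)\le\mathbb E_wD_{\rm KL}(P_{\mathbf X}\|Q_0)\le\Lambda$ by Jensen's inequality.

In Steps 1–4, $W$ is scalar. In Steps 1–3, fix $w$ with $m(w)>0$ and $b\ge1$, and let $\mathbf X'$ be an independent copy of $\mathbf X$ on the slice. By convexity,
$$\delta_*(w)\le\mathbb E_wD_*(P_{\mathbf X},P_{\mathbf X'}).$$
In Steps 1 and 2 we bound the right side. For this we may assume that $Y$ takes finitely many values. Indeed, quantizing $Y$ does not increase $\varepsilon_*$, and the quantized divergences increase to $D_*$ along finite partitions generating the Borel sets.

**Step 1: total variation.** Take a unit-rate Poisson process on $\{\text{values of }Y\}\times[0,1]$. Let $\Phi(P)\in\{0,1\}$ be the parity of its number of points under the graph of the mass function $P$. Then
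$$\mathbb E|\Phi(P)-\Phi(Q)|=\tfrac12\big(1-e^{-4D_{\rm TV}(P,Q)}\big),$$
which is within constant factors of $D_{\rm TV}(P,Q)$. Apply Proposition 7 to $g=\Phi(P_{\mathbf x})$ and $g_i=\Phi(Q^i_{\mathbf x})$. Use $\mathbb E_w|g(\mathbf X)-g(\mathbf X')|\le2\mathbb E_w|g-\mathbb E_wg|$ and average over $\Phi$. This gives
$$\delta_{\rm TV}(w)\le C\big(\theta_wb^2\varepsilon_{\rm TV}(w)+e^{-b}\big).\tag{5}$$

**Step 2: Hellinger distance.** We first derive a quadratic form of Proposition 7 by Cheeger's argument. Let $g,g_i$ be as there, and let $\lambda$ be a median of $g$ on the slice. Put
$$e_2=\sum_i\mathbb E_w(g-g_i)^2,\qquad \tilde g=(g-\lambda)_+^2,\qquad \tilde g_i=(g_i-\lambda)_+^2,\qquad v=\mathbb E_w\tilde g .$$
Since $\tilde g=0$ with probability at least $1/2$, we have $v\le\mathbb E_w|\tilde g-v|$. Also $|\tilde g-\tilde g_i|\le2\sqrt{\tilde g}\,|g-g_i|+(g-g_i)^2$. Proposition 7 and Cauchy–Schwarz give
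$$v\le\theta_wb^2\big(2\sqrt{v\,r\,e_2}+e_2\big)+4e^{-b},$$
so $v\le6r\theta_w^2b^4e_2+8e^{-b}$. Treating $(\lambda-g)_+^2$ in the same way,
$$\operatorname{Var}_w g\le12r\theta_w^2b^4e_2+16e^{-b}.$$

Now use the random features of Rahimi and Recht (2007). Let $\Phi(P)=\frac12\big(1+\cos(\langle\xi,\sqrt P\rangle+\vartheta)\big)$, with $\xi$ standard Gaussian and $\vartheta$ an independent uniform phase. Then
$$\mathbb E(\Phi(P)-\Phi(Q))^2=\tfrac14\big(1-e^{-D_{\rm H}(P,Q)/2}\big),$$
which is within constant factors of $D_{\rm H}(P,Q)$. Averaging the variance bound over $\Phi$ yields
$$\delta_{\rm H}(w)\le C\big(r\theta_w^2b^4\varepsilon_{\rm H}(w)+e^{-b}\big).\tag{6}$$

**Step 3: relative entropy.** We use a truncation in the style of Wong and Shen (1995). Let $R=(1-e^{-b})\bar P_w+e^{-b}Q_0$ and $\zeta=dP_{\mathbf x}/dR$, so that
$$D_{\rm KL}(P_{\mathbf x}\|R)=\int(\zeta\log\zeta-\zeta+1)\,dR .$$
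Put $k=\Lambda+2b$. Where $\zeta\le e^k$, the integrand is at most $Ck(\sqrt\zeta-1)^2$. Where $\zeta>e^k$, it is at most $ke^{-k}\zeta^2$, and $\int\zeta^2\,dR\le e^{b+\Lambda}$ by (M). By convexity, $D_{\rm H}(P_{\mathbf x},R)\le D_{\rm H}(P_{\mathbf x},\bar P_w)+2e^{-b}$.

The mixture $\bar P_w$ minimizes $\mathbb E_wD_{\rm KL}(P_{\mathbf X}\|\cdot)$, so $\delta_{\rm KL}(w)\le Ck(\delta_{\rm H}(w)+e^{-b})$. With (6) and $\varepsilon_{\rm H}\le\varepsilon_{\rm KL}$, this gives
$$\delta_{\rm KL}(w)\le C\Lambda\big(r\theta_w^2b^5\varepsilon_{\rm KL}(w)+be^{-b}\big).\tag{7}$$

**Step 4: integrating over the slices.** Put $K_w=K/\sqrt{m(w)}$, so that $\sqrt r\,\theta_w\le CK_w$. For $s\ge1$, take $b=1+4\log s$ in (5)–(7). In all three cases,
$$\delta_*(w)\le C\Lambda\big((K_ws)^q\varepsilon_*(w)+s^{-3}\big).$$
Fix $L>0$. Take $s=L/K_w$ if this is at least $1$, and use $\delta_*(w)\le2\Lambda$ otherwise. For an absolute constant $C_1$,
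$$\delta_*(w)\le C_1\Lambda\big(L^q\varepsilon_*(w)+\min\{1,(K_w/L)^3\}\big).$$
The variable $m(W)$ is uniform on $[0,1/2]$, and $2\int_0^\infty\min\{1,a^3m^{-3/2}\}\,dm=6a^2$ for $a>0$. Therefore
$$\mathbb E\big[\delta_*(W)-C_1\Lambda L^q\varepsilon_*(W)\big]\le6C_1\Lambda K^2/L^2.\tag{8}$$

**Step 5: any number of shared parents.** If $A$ is empty, (8) follows by adjoining an independent uniform variable as $W$. Otherwise let $j(w)$ be the total correlation of the blocks on the slice $w$, so that $\mathbb Ej(W)=J$. Apply Lemma 8 to $V=W$ with
$$k=1,\qquad \gamma=j,\qquad \gamma_0=C_1\Lambda L^q\varepsilon_*-\delta_* .$$
The new law has the same slices wherever its marginal density of $W$ is positive. It has the same $J$, and the left side of (8) has not decreased. Now $W$ lies on a line or at a single point. In the latter case, replace it by an independent uniform variable. Step 4 applies to the new law, so (8) holds for the original law as well.

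Taking the infimum over the kernels $Q^i$, and writing $\varepsilon=\sum_i\Delta_*(A_i)$, we obtain
$$\Delta_*(A)\le C\Lambda\big(L^q\varepsilon+K^2/L^2\big)\qquad\text{for all }L>0.$$
Choose $L=(K^2/\varepsilon)^{1/(q+2)}$, or let $L\to\infty$ if $\varepsilon=0$. This gives $\Delta_*(A)\le C\Lambda\,(K^q\varepsilon)^{2/(q+2)}$, which is the claim for $q=1$ and $q=2$. ∎
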